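# Local Rates and Limit Laws for $k$-Monotone Density Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a $k$-monotone density $g$, $k\ge2$, from $N$ independent samples with no smoothing parameter. Three estimates are treated: the derivative of the least squares fit to the sample distribution function, the least squares density estimate, and the maximum likelihood estimate. Suppose that $g^{(k)}$ is continuous and nonzero near a compact interval $J$ and, for the first two estimates, that a moment condition holds. At each point of $J$ we prove convergence at the rate $N^{-k/(2k+1)}$, identify the limit law, and show that the neighboring knots lie within distance $O_P(N^{-1/(2k+1)})$. This solves the *gap problem* of Balabdaoui and Wellner for every $k\ge3$. On $J$ we also obtain uniform rates, a Kiefer–Wolfowitz theorem and the exact asymptotics of the integrated error. For the least squares density estimate and compactly supported $g$, we prove that the uniform rate, away from the origin, needs only that $g^{(k)}$ be bounded.

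## 1 Introduction

Let $x_1,\dots,x_N$ be drawn independently from a distribution function $G$ on $(0,\infty)$ with density $g$, and let $G_N$ be the sample distribution function. Magdon-Ismail and Atiya [15] proposed to estimate $g$ by differentiating a smooth function that nearly interpolates $G_N$. They sought an estimate with no smoothing parameter whose squared error approaches $1/N$ as the smoothness grows. For a density with $k$ bounded derivatives they obtained the rate $(\log\log N/N)^{k/(k+1)}$. This is slower than the optimal $N^{-2k/(2k+1)}$, and the interpolation tolerance must still be prescribed.

The tolerance disappears if one constrains the sign of a high derivative instead of minimizing its size. A function $f$ on $(0,\infty)$ that vanishes at infinity is *$k$-monotone* if

$$f(x)=\int_0^\infty\frac{(t-x)_+^{k-1}}{(k-1)!}\,d\mu(t)\tag{1}$$

for a nonnegative measure $\mu$. Then $\mu=(-1)^kf^{(k)}$. The case $k=1$ gives the decreasing functions and $k=2$ the convex decreasing ones. Mixtures of exponential densities are $k$-monotone for every $k$.

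The best $k$-monotone fit to the data chooses its own knots. The question is whether it places them at the spacing that an optimal bandwidth would have. This is known for $k=1,2$. We prove it for every $k$, wherever $g^{(k)}$ is continuous and nonzero, and derive the local limit theory.

Section 2 compares our results with earlier work. Section 3 contains the statements and proofs.

## 2 Discussion of Results

For $k=1$, the pointwise limit law is due to Prakasa Rao [17]. Kiefer and Wolfowitz [14] showed that the fitted distribution function stays within $o(N^{-1/2})$ of $G_N$, and the integrated error is analyzed in [11]. For $k=2$, the pointwise theory is due to Groeneboom, Jongbloed and Wellner [12, 13], and a Kiefer–Wolfowitz theorem is given in [4]. Uniform rates for concave regression appear in [8].

For general $k$, Balabdaoui and Wellner [5] characterized the least squares and maximum likelihood estimates and proved them consistent. They also gave the local minimax lower bound $N^{-(k-j)/(2k+1)}$ for estimating $g^{(j)}(x)$. Gao and Wellner [9] obtained the global Hellinger rate for bounded, compactly supported densities.

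Balabdaoui and Wellner [3] based the pointwise theory on the *gap problem*, which is to show that successive knots near $x$ are $O_P(N^{-1/(2k+1)})$ apart. Their solution was conditional on a conjecture about Hermite spline interpolation. Balabdaoui, Foucart and Wellner [2] later showed that conjecture to be false and suggested a way around it. To our knowledge, no unconditional proof for $k\ge3$ has appeared.

We give such a proof under the local hypothesis of [3], namely that $g^{(k)}$ is continuous and nonzero near the points considered. Apart from this we use only moment conditions that ensure consistency. For $0\le j\le k-1$ we show that

$$N^{\frac{k-j}{2k+1}}\big(\hat g^{(j)}(x)-g^{(j)}(x)\big)\Rightarrow\Big(g(x)^{k-j}\,|g^{(k)}(x)|^{2j+1}\Big)^{\frac1{2k+1}}Z^{(j)}(0),\tag{2}$$

where $Z$ is a stationary process that does not depend on $g$. The proof also covers the estimate closest in spirit to [15], which fits $G_N$ itself and then differentiates. Other fits in weak metrics are studied in [10] and [16].

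The method uses no spline interpolation. The optimality conditions form an obstacle problem, in which the strict sign of $g^{(k)}$ produces an absorption term. Combined with an inequality between derivatives, of the kind used in [15], this shows that a solution of size $\eta$ on an interval has size $O(\eta^{4/3})$ on its middle half. The improvement can be repeated until the scale of the noise is reached. Local energy estimates with absorption are a known tool for free boundary problems; see Bernis [6] and [1].

Our last theorem allows $g^{(k)}$ to vanish. We prove it only for the least squares density estimate and compactly supported $g$. It uses weights that decay geometrically along the knots, an idea from the theory of linear spline projections [7].

## 3 Results

Fix $k\ge2$. Derivatives are understood in the sense of distributions, and functions of bounded variation are taken right continuous. We write $\|f\|_I$ for the $L_2$ norm on an interval $I$, and $2I$, $3I$ for its concentric dilates. The constant $C$ may change from line to line. Put $E_N=G_N-G$.

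The three estimates are as follows.

- **DF:** $\hat g=\hat G'$, where $\hat G$ minimizes $\int_0^\infty(H-G_N)^2dx$ over distribution functions $H$ with a $k$-monotone density.
- **LS:** $\hat g$ minimizes $\frac12\int f^2dx-\int f\,dG_N$ over square integrable $k$-monotone functions $f$.
- **ML:** $\hat g$ maximizes $\int\log f\,dG_N$ over $k$-monotone densities $f$.

In each case let $\hat G(t)=\int_0^t\hat g$ and $\hat\mu=(-1)^k\hat g^{(k)}$. The *knots* are the points of the support of $\hat\mu$ in $(0,\infty)$. The true density $g$ is always assumed $k$-monotone. The following facts are known.

**Theorem 3.1** *The LS and ML estimates exist and have finitely many knots. Let $d\Gamma=\hat g\,dx-dG_N$ for LS, and $d\Gamma=dx-dG_N/\hat g$ for ML. Then*

$$M(t)=\int_{(0,t]}\frac{(t-x)^{k-1}}{(k-1)!}\,d\Gamma(x)\tag{3}$$

*is nonnegative and vanishes at every knot. With probability 1, $\hat g\to g$ uniformly on compact subsets of $(0,\infty)$, provided in the LS case that $\int x^{-1/2}dG<\infty$.*

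PROOF: See [5]. ■

**Lemma 3.2** *The DF estimate exists and is unique. There is a continuous function $M\ge0$ that vanishes at every knot and satisfies $M^{(k+1)}=G_N-\hat G$. If $G$ has finite mean, then with probability 1, $\hat g\to g$ uniformly on compact subsets of $(0,\infty)$.*

PROOF: Let $S_t(x)=(1-x/t)_+^k$. Consider the square integrable functions $\int S_t\,d\pi(t)$, where $\pi$ is a measure on $(0,\infty)$ of mass at most 1. They form a convex set. It is closed in $L_2$, by weak compactness of measures on $[0,\infty]$: limiting mass at 0 contributes nothing, and mass at $\infty$ would contribute a positive constant.

Let $\hat S=\int S_t\,d\hat\pi$ be the projection of $1-G_N$ onto this set. If $\hat\pi$ had mass less than 1, adding mass at some $t<\min x_i$ would improve the fit. Hence $\hat G=1-\hat S$ is the DF estimate.

The projection inequality gives

$$M(t):=\frac{t^k}{k!}\int_0^\infty(G_N-\hat G)(S_t-\hat S)\,dx\ge0 .$$

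The integral has mean zero under $\hat\pi$ and is continuous in $t$, so $M$ vanishes at the knots. Differentiating $k+1$ times gives $M^{(k+1)}=G_N-\hat G$.

If the mean is finite, $1-G$ belongs to the convex set, so $\|\hat G-G\|_2\le\|E_N\|_2\to0$ with probability 1. Since $\hat G$ and $G$ are concave and $g$ is continuous, the derivatives converge locally uniformly. ■

### 3.1 Inequalities Between Derivatives

Throughout this subsection $p\ge2$ and $\Lambda\ge1$ are fixed, and constants depend only on them. The first lemma bounds intermediate derivatives when the top derivative is bounded on one side only.

**Lemma 3.3** *Let $f$ be continuous on $2I$, and let $A\ge0$. Suppose that $f^{(p)}\ge-A$ throughout the interior of $2I$, or that $f^{(p)}\le A$ there. Then*

$$\sup_I|f^{(j)}|\le C|I|^{-j}\Big(|I|^{-1/2}\|f\|_{2I}+A|I|^p\Big),\qquad 0\le j<p.\tag{4}$$

PROOF: By scaling and a change of sign, assume $|I|=1$ and $f^{(p)}+A\ge0$. Integrate this nonnegative measure against a fixed smooth bump, supported inside $2I$ and equal to 1 near $I$. This shows that the variation of $f^{(p-1)}$ near $I$ is at most $C(\|f\|_{2I}+A)$.

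By Taylor's formula, $f$ is the sum of a polynomial of degree less than $p$ and a remainder that obeys (4). The coefficients of the polynomial are bounded by a constant times its $L_2$ norm on $I$, so it obeys (4) as well. ■

Put $\rho(x)=1-x^2$ and $\varphi=\rho^{2p}$ on $[-1,1]$.

**Lemma 3.4** *Let $V\in C^p[-1,1]$ and $n_j=\|\rho^jV^{(j)}\|_{[-1,1]}$. If $1/\Lambda\le\omega\le\Lambda$, then*

$$\int_{-1}^1(\varphi V)^{(p)}\,\frac{V^{(p)}}{\omega}\,dx\ \ge\ \frac1C\sum_{j=0}^pn_j^2-Cn_0^2.\tag{5}$$

PROOF: For $1\le j<p$, integration by parts gives

$$n_j^2=-\int\big(\rho^{2j}V^{(j)}\big)'V^{(j-1)}\le n_{j+1}n_{j-1}+4j\,n_jn_{j-1}.$$

Hence $n_j\le\delta n_{j+1}+C_\delta n_{j-1}$ for every $\delta>0$. Induction on $j$ gives $n_j\le\delta n_{j+1}+C_\delta n_0$ for every $\delta>0$, and therefore

$$\sum_{j<p}n_j\le\delta n_p+C_\delta n_0.\tag{6}$$

Since $|\varphi^{(p-j)}|\le C\rho^{p+j}$, Leibniz's rule bounds the left side of (5) from below by $n_p^2/\Lambda-Cn_p\sum_{j<p}n_j$. Now apply (6) with $\delta$ small. ■

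**Definition 3.5** *A* contact system *on a closed interval $I$ consists of $U\in C^p$, continuous functions $Y$ and $\Delta$, and a nonnegative measure $\mu$, such that on a neighborhood of $I$*

$$U^{(p)}=\omega\Delta,\qquad(-1)^p\Delta^{(p)}=\mu-c,\qquad U\ge Y,\qquad U=Y\ \text{on }\operatorname{supp}\mu.\tag{7}$$

*Here $\omega$ and $c$ are continuous, with values in $[1/\Lambda,\Lambda]$ on $I$.*

A contact system on $[x-R,x+R]$ becomes one on $[-1,1]$ if we rescale the variable, divide $U$ and $Y$ by $R^{2p}$, and divide $\Delta$ by $R^p$. The next lemma is the key step.

**Lemma 3.6** *There is $\eta\in(0,1)$ with the following property. If a contact system on $[-1,1]$ satisfies $|U|\le\eta$ and $|Y|\le\eta^2$ there, then on $I=[-\frac12,\frac12]$*

$$\sup_I|U|\le2^{-2p}\eta,\qquad\|\Delta\|_I\le1,\tag{8}$$

*and every open subinterval of $I$ of length $\frac14$ meets $\operatorname{supp}\mu$.*

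PROOF: The constants below do not depend on $\eta$. Let $V=U-\eta^2$. Then $V\le0$ on $\operatorname{supp}\mu$. Also $V\ge-2\eta^2$, so that $|V|\le V+4\eta^2$.

Extended by zero, $\varphi V$ is a compactly supported $C^p$ function, so it may be used to test the second equation of (7). We get

$$\int(\varphi V)^{(p)}\Delta\,dx+\int\varphi Vc\,dx=\int\varphi V\,d\mu\le0 .$$

Apply Lemma 3.4, using $\Delta=V^{(p)}/\omega$ and $|V|\le2\eta$. The result is

$$\sum_{j=0}^pn_j^2+\int\varphi|V|\,dx\le C\eta^2 .$$

In particular,

$$\int_I|V|\le C\eta^2,\qquad\|V'\|_I+\|\Delta\|_I\le C\eta.\tag{9}$$

For $x\in I$, compare $V(x)$ with the average of $V$ over a subinterval of $I$ of length $s$ containing $x$. This gives

$$|V(x)|\le C\eta^2/s+C\eta\sqrt s .$$

With $s=\eta^{2/3}$ we obtain $\sup_I|U|\le C\eta^{4/3}$. Thus (8) holds when $\eta$ is small.

Finally, suppose that $\mu$ vanishes on an open subinterval of $I$ of length $\frac14$. Let $\psi\ge0$ be a translate of a fixed smooth bump, supported in that subinterval. By (7) and (9),

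$$\Lambda^{-1}\int\psi\le\int\psi c=-\int\psi^{(p)}\Delta\le C\eta,\tag{10}$$

which is false when $\eta$ is small. ■

### 3.2 Convergence to the Density and to the Sample Distribution Function

In this subsection and the next we make the following assumption.

**Assumption A** *The interval $J\subset(0,\infty)$ is compact, and may be a single point. On a neighborhood of $J$, the density $g$ is $k$ times continuously differentiable and $c=(-1)^kg^{(k)}>0$. For DF, $G$ has finite mean. For LS, $\int x^{-1/2}dG<\infty$.*

Choose $R_0\le1$ so that the closed $R_0$-neighborhood $J'$ of $J$ lies inside this neighborhood. By (1), $g$ is positive on $J'$. With probability 1, for all large $N$,

$$g/2\le\hat g\le2g\quad\text{on }J'.\tag{11}$$

For each $x\in J$ we now form a contact system on $J'$, with $\mu=\hat\mu$.

For LS and ML, take $p=k$. Let $\omega=1$ for LS and $\omega=1/\hat g$ for ML, and set

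$$\Delta=\hat g-g,\qquad Y_x^{(k-1)}(t)=\int_x^t\omega\,dE_N.\tag{12}$$

For DF, take $p=k+1$ and $\omega=1$, and set

$$\Delta=G-\hat G+E_N(x),\qquad Y_x^{(k+1)}(t)=E_N(x)-E_N(t).\tag{13}$$

In all three cases we have prescribed the derivative of $Y_x$ of order $2p-k-1$. We take the lower derivatives, including $Y_x$ itself, to vanish at $x$. Put

$$U_x=M+Y_x .$$

By Theorem 3.1 and Lemma 3.2, the relations (7) hold. Under (11), $\Lambda$ can be chosen independently of $N$ and $x$.

Let $e(x,R)=\sup_{|t-x|\le R}|E_N(t)-E_N(x)|$. Since $\omega$ is monotone and bounded by $\Lambda$, integration by parts in (12), or (13) directly, gives

$$|Y_x^{(i)}|\le2\Lambda R^{2p-k-1-i}\,e(x,R)\quad\text{on }[x-R,x+R]\tag{14}$$

for $R\le R_0$ and $0\le i\le2p-k-1$.

**Theorem 3.7 (Local convergence and the spacing of the knots)** *Under Assumption A, for each of the three estimates there are a constant $C$ and events $\Omega_N$ with the following properties. With probability 1, $\Omega_N$ occurs for all large $N$. For every $x\in J$ and $0<r\le R_0$, outside an event of probability at most $C\exp(-Nr^{2k+1}/C)$, the occurrence of $\Omega_N$ implies:*

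*(a) $|\hat g^{(j)}-g^{(j)}|\le Cr^{k-j}$ on $[x-r/4,x+r/4]$, for $0\le j\le k-1$;*

*(b) $|\hat G-G_N|\le Cr^{k+1}$ on the same interval;*

*(c) each of $(x-r/2,x-r/4)$ and $(x+r/4,x+r/2)$ contains a knot.*

PROOF: *The largest scale.* We first show that with probability 1,

$$\sup_{x\in J}\ \sup_{J'}|U_x|\to0.\tag{15}$$

By consistency and the Glivenko–Cantelli theorem, $\Delta$ and $Y_x$ tend to zero uniformly on $J'$, and uniformly in $x$. Since $U_x^{(p)}=\omega\Delta$, the function $U_x$ is within $o(1)$ of a polynomial of degree less than $p$.

Fix $p$ disjoint closed subintervals of $J'$ of positive length. The argument of (10) shows that each contains a knot for large $N$. At these knots $U_x=Y_x=o(1)$. Lagrange interpolation now gives (15).

Let $\Omega_N$ be the event that (11) holds and that the supremum in (15) is at most $\eta(R_0/2)^{2p}$, with $\eta$ from Lemma 3.6.

*The noise.* Put $\varepsilon=\eta^2/(2\Lambda)$. We claim that

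$$e(x,R)\le\varepsilon R^{k+1}\quad\text{for all }R\in\{r,2r,4r,\dots\}\text{ with }R\le R_0,\tag{16}$$

outside an event of the stated probability.

Let $n$ be the number of observations in $[x-R,x+R]$, and let $q\le CR$ be the probability of this interval. Let $F$ be the conditional distribution function on the interval, and $F_n$ its sample version. Then

$$e(x,R)\le2\Big|\frac nN-q\Big|+\frac{2n}N\sup|F_n-F|.\tag{17}$$

Put $s=\varepsilon R^{k+1}/4\le R$. Bernstein's inequality gives $P(|n/N-q|>s)\le2e^{-Ns^2/(CR)}$. Off this event, $n\le CNR$. Given such an $n$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that $(n/N)\sup|F_n-F|>s$ by the same quantity.

Thus (16) fails at a given $R$ with probability at most $4e^{-NR^{2k+1}/C}$. Summing over $R$ proves the claim when $Nr^{2k+1}\ge1$. Otherwise the claim is trivial for large $C$.

*Iteration.* Suppose that $\Omega_N$ and (16) hold. By (14), $|Y_x|\le\eta^2R^{2p}$ on $[x-R,x+R]$ for each $R$ in (16). The largest such $R$ exceeds $R_0/2$, so for that $R$,

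$$|U_x|\le\eta R^{2p}\quad\text{on }[x-R,x+R].$$

Lemma 3.6, rescaled, passes this inequality from $R$ to $R/2$. By induction it holds for $R=r$.

One more application of Lemma 3.6 gives (c), together with $\|\Delta\|_{[x-r/2,x+r/2]}\le r^{p+1/2}$. Since $(-1)^p\Delta^{(p)}\ge-\Lambda$, Lemma 3.3 yields

$$|\Delta^{(j)}|\le Cr^{p-j}\quad\text{on }[x-r/4,x+r/4],\qquad0\le j<p.\tag{18}$$

This is (a), since $\hat g-g$ equals $\Delta$ for LS and ML, and $-\Delta'$ for DF.

*The distribution function.* On the interval in (18) we have $|U_x|\le r^{2p}$ and $|U_x^{(p)}|\le Cr^p$. Taylor's formula bounds the intermediate derivatives, as in Lemma 3.3. Together with (14), this gives

$$|U_x^{(i)}|\le Cr^{2p-i}\ \ (i\le p),\qquad|M^{(i)}|\le Cr^{2p-i}\ \ (i\le2p-k-1).\tag{19}$$

For LS, $\hat G-G_N=M^{(k-1)}$. For DF, $\hat G-G_N=-M^{(k+1)}$. In both cases (b) follows. For ML we use the identity

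$$\hat G-G_N=\sum_{j=0}^{k-1}(-1)^j\hat g^{(j)}M^{(k-1-j)}.\tag{20}$$

To verify it, note that both sides vanish at $0+$. The derivative of the right side telescopes to $\hat g\,d\Gamma-M\,d\hat\mu$, which equals $d\hat G-dG_N$ because $M$ vanishes at the knots. By (a) and (19), each term in (20) is at most $Cr^{k+1}$ in absolute value. ■

**Corollary 3.8** *Under Assumption A, the following hold for each of the three estimates and for $0\le j\le k-1$.*

*(i) For $x\in J$, $\hat g^{(j)}(x)-g^{(j)}(x)=O_P(N^{-(k-j)/(2k+1)})$. For each fixed $n$, there are $n$ knots on each side of $x$ within distance $O_P(N^{-1/(2k+1)})$.*

*(ii) With probability 1,*

$$\sup_J|\hat g^{(j)}-g^{(j)}|=O\Big(\big(\tfrac{\log N}N\big)^{\frac{k-j}{2k+1}}\Big),\qquad\sup_J|\hat G-G_N|=O\Big(\big(\tfrac{\log N}N\big)^{\frac{k+1}{2k+1}}\Big).\tag{21}$$

PROOF: For (i), let $r$ be a large multiple of $N^{-1/(2k+1)}$, and apply the theorem with $r,2r,\dots,2^{n-1}r$. For (ii), let $r$ be a large multiple of $(\log N/N)^{1/(2k+1)}$. Apply the theorem on a grid in $J$ of mesh at most $r/4$, and use the Borel–Cantelli lemma. ■

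**Note 1:** Part (i) solves the gap problem of [3]. Its rates match the local minimax lower bounds of [5].

**Note 2:** By (21), $\hat G$ is within $o(N^{-1/2})$ of $i/(N+1)$ at the $i$th order statistic, whenever that point lies in $J$. Thus on $J$ the estimates meet the interpolation condition of [15] with a tolerance of smaller order, although no tolerance was imposed.

### 3.3 Convergence in Law

Let $W$ be a two-sided standard Brownian motion. For $p\in\{k,k+1\}$, let $Y$ be its $(2p-k-1)$-fold integral from 0. Call $U\in C^p(\mathbf R)$ an *envelope* of $Y$ if

$$\mu:=1+(-1)^pU^{(2p)}\ge0,\qquad U\ge Y,\qquad U=Y\text{ on }\operatorname{supp}\mu,\tag{22}$$

and $U(t)-Y(t)=O(|t|)$ as $|t|\to\infty$.

**Lemma 3.9** *With probability 1, $Y$ has at most one envelope.*

PROOF: Let $D=U_1-U_2$ be the difference of two envelopes. Then $D\le0$ on $\operatorname{supp}\mu_1$ and $D\ge0$ on $\operatorname{supp}\mu_2$. Hence

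$$\int_{-R}^R\varphi(t/R)D(t)\,d(\mu_1-\mu_2)(t)\le0 .$$

So the left side of (5) is nonpositive for $V(t)=D(Rt)$ and $\omega=1$. It follows that

$$R^{2p-1}\int_{-R/2}^{R/2}(D^{(p)})^2\le C\sup_{[-R,R]}D^2=O(R^2).$$

Since $p\ge2$, we get $D^{(p)}=0$. Thus $D$ is a polynomial, $\mu_1=\mu_2$, and $D$ vanishes on their common support.

This support is infinite. Otherwise $U_1$ would be a polynomial of exact degree $2p$ on a half-line, whereas $Y=O(|t|^{2p-k})$ with probability 1. Therefore $D=0$. ■

**Theorem 3.10 (Limit law)** *With probability 1, $Y$ has exactly one envelope $U$. The process*

$$Z=(-1)^{p-k}U^{(2p-k)}$$

*is stationary, and $P(Z(0)\ne0)>0$. Take $p=k$ for LS and ML, and $p=k+1$ for DF. Under Assumption A, let $x\in J$ and*

$$h=\big(g(x)/(Nc(x)^2)\big)^{1/(2k+1)} .$$

*Then*

$$\frac{(\hat g-g)(x+ht)}{c(x)h^k}\Rightarrow Z(t)\tag{23}$$

*in $C^{k-2}$ on compact sets of $t$, and (2) holds jointly for $0\le j\le k-1$.*

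PROOF: Enlarging $J$ slightly, assume that $x$ is interior to it. Put $c_0=c(x)$. Let $\omega_0=1/g(x)$ for ML and $\omega_0=1$ otherwise. Define

$$U_N(t)=\frac{U_x(x+ht)}{\omega_0c_0h^{2p}},\qquad Y_N(t)=\frac{Y_x(x+ht)}{\omega_0c_0h^{2p}},\qquad\Delta_N(t)=\frac{\Delta(x+ht)}{c_0h^p}.$$

On $\Omega_N$ these satisfy (7) on intervals increasing to $\mathbf R$, with measures $\mu_N$. The coefficients $\omega_N$ and $c_N$ tend to 1 locally uniformly.

The choice of $h$ makes $c_0h^{k+1}=(g(x)h/N)^{1/2}$. By the functional central limit theorem for the local empirical process [19, Section 2.11],

$$W_N(t)=\frac{E_N(x+ht)-E_N(x)}{c_0h^{k+1}}$$

converges in law, uniformly on compact sets, to a two-sided Brownian motion. The derivative $Y_N^{(2p-k-1)}$ equals $W_N$ for LS and $-W_N$ for DF. For ML it equals $\int_0^t\omega_N\,dW_N=W_N+o_P(1)$, because $\omega_N$ is monotone and tends to 1. In all cases $Y_N\Rightarrow Y$.

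*Passing to the limit.* Apply (18) and (19) with $r=\lambda h$ and $\lambda$ large. They show that $(U_N,\Delta_N)$ is tight in $C\times C^{p-2}$ on compact sets. Take a subsequence along which $(Y_N,U_N,\Delta_N,\omega_N)$ converges in law, and use Skorokhod's representation to make the convergence almost sure.

The limit satisfies $U^{(p)}=\Delta$ and $U\ge Y$. The nonnegative measures $\mu_N$ converge as distributions, hence vaguely, to $\mu=1+(-1)^pU^{(2p)}$. For every continuous $\psi$ of compact support,

$$\int\psi\,(U-Y)\,d\mu=\lim\int\psi\,(U_N-Y_N)\,d\mu_N=0 .$$

Thus (22) holds.

For the growth condition, fix an integer $s$ and apply the bound on $M$ in (19) at the point $x+sh$, with $r=\lambda h$ and $\lambda\ge4$. In the limit,

$$P\Big(\sup_{|t-s|\le1}(U-Y)(t)>C\lambda^{2p}\Big)\le Ce^{-\lambda^{2k+1}/C},$$

with $C$ independent of $s$. Take $\lambda=\max(4,|s|^{1/(2p)})$. The Borel–Cantelli lemma gives $U-Y=O(|t|)$.

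So $U$ is an envelope. Since the exponential density satisfies Assumption A, this proves existence. By Lemma 3.9, the conditional law of $U$ given $Y$ is a point mass, the same for every subsequence. Hence $U$ is a measurable function of $Y$ and the whole sequence converges. This proves (23).

*Properties of $Z$.* For fixed $s$, subtract from $Y(s+\cdot)$ its Taylor polynomial of degree $2p-k-1$. The result has the law of $Y$. Subtracting the same polynomial from $U(s+\cdot)$ gives its envelope. Hence $Z$ and $\mu$ are stationary.

If $Z(0)$ were almost surely zero, then $Z$ would vanish identically. Then $U$ would be a polynomial and $\mu$ would be Lebesgue measure. This would force $Y=U$, which is impossible.

*The top derivative.* The measure $\mu$ has at most countably many atoms, so stationarity and Fubini's theorem give $\mu(\{0\})=0$ almost surely. The functions

$$(-1)^p\Delta_N^{(p-1)}(t)+\int_0^tc_N$$

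are nondecreasing and converge as distributions. They therefore converge at each continuity point of their limit, and in particular at 0. This gives (2) for $j=k-1$, jointly with the lower derivatives. The constant in (2) comes from evaluating $c_0h^{k-j}$. ■

**Note 3:** For $p=k$, add $(-1)^kt^{2k}/(2k)!$ to both $U$ and $Y$. After a change of scale, (22) becomes the convexity, majorization and contact conditions imposed on the limit process in [3] and, for $k=2$, in [12].

**Theorem 3.11 (Exact integrated error)** *Under Assumption A, for each of the three estimates and every $q>0$,*

$$N^{\frac{qk}{2k+1}}\int_J|\hat g-g|^q\,dx\ \longrightarrow\ E|Z(0)|^q\int_J\big(g^k\,|g^{(k)}|\big)^{\frac q{2k+1}}dx\tag{24}$$

*in probability, and $0<E|Z(0)|^q<\infty$.*

PROOF: Let $T_N(x)=N^{qk/(2k+1)}|\hat g(x)-g(x)|^q\,1_{\Omega_N}$. Theorem 3.7(a) and (11) show that every moment of $T_N(x)$ is bounded, uniformly in $N$ and in $x\in J$. By Theorem 3.10, $ET_N(x)$ converges to $E|Z(0)|^q$ times the integrand on the right of (24). In particular this constant is finite, and it is positive by the same theorem.

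At two distinct points, the local empirical processes converge jointly to independent Brownian motions. Each envelope is a function of its own Brownian motion. Hence for $x\ne x'$, the variables $T_N(x)$ and $T_N(x')$ converge jointly to independent limits, and their covariance tends to zero.

By dominated convergence, $\int_JT_N$ has the stated limiting mean and its variance tends to zero. Finally, $P(\Omega_N)\to1$. ■

### 3.4 Convergence When $g^{(k)}$ May Vanish

We now drop Assumption A and suppose only that the top derivative is bounded, as in [15]. The knots may then be very unevenly spaced, and Lemma 3.6 is not available. We localize by counting knots instead of measuring distance.

**Theorem 3.12 (Uniform convergence under a derivative bound)** *Fix $A>0$ and put $\delta_N=(\log N/N)^{1/(2k+1)}$. Let $g$ be a $k$-monotone density that vanishes on $[1,\infty)$, with $g^{(k-1)}$ Lipschitz with constant $A$ on $(0,\infty)$. Then the LS estimate satisfies*

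$$\sup_{x\ge\delta_N}|\hat g^{(j)}(x)-g^{(j)}(x)|=O_P(\delta_N^{k-j}),\qquad0\le j\le k-1,\tag{25}$$

*uniformly over all such $g$.*

PROOF: Constants depend only on $k$ and $A$. Put $\Delta=\hat g-g$. Then $(-1)^k\Delta^{(k)}=\hat\mu-c$ with $0\le c\le A$, and $g\le A$ by (1). Let $r$ be the power of 2 in $(\delta_N/2,\delta_N]$.

*Blocks.* Put $a_0=0$. Let $a_{i+1}$ be the least number that is at least $a_i+r$ and for which $[a_i,a_{i+1}]$ contains at least $k$ knots. When there is no such number, put $a_{i+1}=\infty$ and stop. Call these finitely many intervals *blocks*. Each block either has length $r$ or contains at most $k$ knots.

*Tiles.* Call a half-open dyadic interval $I\subset(0,1]$ admissible if its left endpoint is positive and either $|I|\le r$ or the interior of $3I$ contains no knot. The maximal admissible intervals, called *tiles*, partition $(0,1]$.

The parent of a tile is not admissible. So a tile is either of the form $(2^{-l},2^{1-l}]$, which we call the first kind, or it has $|I|\ge r$ and lies within $3|I|$ of a knot. It follows that for $t\in2I$,

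$$|I|/2\le\min\big(t,\ \max(r,\operatorname{dist}(t,\text{knots}))\big)\le5|I|.$$

Hence the intervals $2I$ have bounded overlap. Each meets at most four blocks, since it either has length at most $2r$ or contains no knot.

Let $X_I$ be $|I|^{-1/2}$ times the oscillation of $E_N$ on the closure of $I$, and put

$$Q=\max_B\sum_{I\cap B\ne\emptyset}\Big(X_I^2+|I|^{2k+1}1_{\{|I|\le r\}}\Big),\tag{26}$$

where $B$ ranges over blocks and $I$ over tiles.

*The noise.* We claim that $Q=O_P(\log N/N)$, uniformly in $g$.

Consider first the tiles of the first kind. The decomposition (17) gives $EX_I^2\le C/N$. With probability $1-O(1/N)$ there is no observation in $(0,2N^{-2}]$, and then $X_I^2\le A^2|I|$ whenever $|I|\le N^{-2}$. Only $O(\log N)$ tiles of the first kind are longer than $N^{-2}$. By Markov's inequality, these tiles together contribute $O_P(\log N/N)$ to (26).

Now let $I$ be any other tile, meeting a block $B$ at a point $t$. The knot nearest $t$ is within $4|I|$ of $t$, and lies in $B$ or an adjacent block. The knots of these three blocks can be covered by $3k$ intervals of length $r$. So $I$ lies within $5|I|$ of one of at most $3k$ points $y\in r\mathbf Z\cap[0,6]$, and these points depend only on $B$. In particular, only boundedly many such tiles have length $r$.

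For a given $y$, there are $O(\log N)$ dyadic intervals $I\subset(0,1]$ with $|I|\ge r$ and $\operatorname{dist}(I,y)\le5|I|$. Counting over all $y$, they form at most $N^C$ disjoint subfamilies $\mathcal F$. It therefore suffices to show that for each such $\mathcal F$, each fixed $b$ and large $N$,

$$P\Big(\sum_{I\in\mathcal F}X_I^2>\frac{b\log N}N\Big)\le N^{C-b/C}.\tag{27}$$

Replace the sample by a Poisson process of intensity $Ng$. It has exactly $N$ points with probability at least $1/(3\sqrt N)$, so this costs at most a factor $3\sqrt N$. The $X_I$, $I\in\mathcal F$, are now independent. Bernstein's maximal inequality gives $P(X_I>s)\le2e^{-Ns^2/C}$ for $s\le\sqrt r$. Hence, for a larger $C$,

$$E\exp\big(N\min(X_I^2,r)/C\big)\le2 .$$

Markov's inequality proves (27) with $X_I^2$ truncated at $r$. The truncation does not change the event, because $b\log N/N<r$ for large $N$. This proves the claim.

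*A weighted energy inequality.* Fix $x\ge r$, lying in the block $[a_{i_0},a_{i_0+1}]$, and let $\theta\in[\frac12,1)$. Define a weight $w$ by $w(a_i)=\theta^{|i-i_0|}$ for finite $a_i$. Interpolate on each bounded block by a rescaled copy of one fixed smooth monotone function that is flat at both ends. Keep $w$ constant on the last block.

Then $w$ varies by a factor of at most 2 on each block. On a bounded block of length $L$,

$$|w^{(j)}|\le C(1-\theta)L^{-j}w,\qquad1\le j\le k.\tag{28}$$

Write $w_B$ and $w_I$ for the suprema of $w$ on a block and on a tile. Until $\theta$ is chosen, constants do not depend on it.

Integrate by parts $k$ times. There are no boundary terms, because $\Delta$ has bounded support and bounded derivatives up to order $k-1$, while $M,\dots,M^{(k-1)}$ vanish at 0. We obtain

$$\int\Delta\,d\big[(wM)^{(k-1)}\big]=\int wM\,d\hat\mu-\int wMc\,dt\le0 .$$

Since $dM^{(k-1)}=\Delta\,dt-dE_N$, this gives

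$$\int w\Delta^2\le\int w\Delta\,dE_N+C\sum_{j<k}\int\big|w^{(k-j)}M^{(j)}\Delta\big|.\tag{29}$$

For the first term on the right, apply Lemma 3.3 on each tile. If $|I|\le r$, use $(-1)^k\Delta^{(k)}\ge-A$. Otherwise $2I$ contains no knot, and $(-1)^k\Delta^{(k)}\le0$ there. Integration by parts on the tile then gives

$$\Big|\int_Iw\Delta\,dE_N\Big|\le Cw_IX_I\Big(\|\Delta\|_{2I}+|I|^{k+1/2}1_{\{|I|\le r\}}\Big).$$

The measure $dE_N$ is carried by $(0,1]$. Summing over tiles and using bounded overlap, we get

$$\int w\Delta\,dE_N\le\frac14\int w\Delta^2+CQ\sum_Bw_B.\tag{30}$$

For the second term, let $B$ be a bounded block of length $L$. It contains a knot, so every tile that meets it has length at most $L$. By the Cauchy–Schwarz inequality, the oscillation of $E_N$ on $B$ is at most $(3LQ)^{1/2}$.

The function $M$ has $k$ distinct zeros in $B$. By Rolle's theorem, each of $M,\dots,M^{(k-2)}$ has a zero in $B$, and $M^{(k-1)}$ has mean zero on a subinterval of $B$. So $|M^{(k-1)}|$ is bounded on $B$ by its oscillation there, and

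$$\sup_B|M^{(j)}|\le CL^{k-j-1/2}\big(\|\Delta\|_B+Q^{1/2}\big),\qquad j<k.$$

By (28), the second term on the right of (29) is at most

$$C(1-\theta)\Big(\int w\Delta^2+Q\sum_Bw_B\Big).\tag{31}$$

Choose $\theta$ so that the factor $C(1-\theta)$ in (31) is at most $\frac14$. Then $\sum_Bw_B\le C$, and (29)–(31) give $\int w\Delta^2\le CQ$.

Since $w\ge1/C$ on $[x-r,x+r]$, we conclude that

$$\|\Delta\|^2_{[x-r,x+r]}\le CQ$$

simultaneously for all $x\ge r$. A last application of Lemma 3.3 gives

$$|\Delta^{(j)}(x)|\le Cr^{-j}\big((Q/r)^{1/2}+r^k\big),\qquad0\le j\le k-1 .$$

As $Q=O_P(r^{2k+1})$, this is (25). ■

**Note 4:** The rate in (25) is the optimal uniform rate for densities with $k$ bounded derivatives [18], including the power of the logarithm. The estimate does not use $A$ or the support of $g$. We have not proved Theorem 3.12 for ML or DF.
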